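\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{How Many Spline Pieces Is a Monotone Sigmoid Network Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cumulative conditional intensity function (CCIF) of a temporal point process can be modeled by a Monotone Neural Network (MNN), whose weights are non-negative, or by Monotone Alternating Splines (MAS). Wan, Kong and Zhou proved an approximation gap between MAS and convex MNNs. We determine how far the comparison can be taken for sigmoid and tanh MNNs of any depth. We work on a bounded window after a given history, with true intensities bounded away from zero and infinity, and at a fixed small tolerance in expected log-likelihood. Every MNN with $N$ neurons and weights at most $B$ is then matched by an MAS with $(2N)^{\log^*B+O(1)}$ pieces, where $\log^*$ is the iterated logarithm. This exponent has the right order: for large $N$ and $2\log^*N\le\log^*B\le N^c$, with $c>0$ an absolute constant, some MNNs require $N^{\Omega(\log^*B)}$ pieces. The example is the intensity $2+\cos(2\pi mt)$. It needs $\Theta(m)$ spline pieces, whereas $(\log m)^{O(1)}$ neurons suffice. The weights needed at that size form a tower of exponentials of height $\Theta(\log m/\log\log m)$.
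\end{abstract}

\section{Introduction}

A temporal point process (TPP) describes events in continuous time through its conditional intensity. Its likelihood involves both the intensity and its integral, the CCIF. Modeling the CCIF directly removes the need for numerical integration, provided that the model is increasing in time. One way to ensure this is a neural network with non-negative weights~\cite{omi}. Another is a monotone spline, as in the MAS framework of Wan, Kong and Zhou~\cite{wan}.

Those authors argue that MNNs are structurally weaker than splines. Their quantitative gap~\cite[Theorem~7]{wan} concerns convex activations, which cannot produce a decreasing intensity. For sigmoid and tanh they show that the CCIF saturates as $t\to\infty$. Saturation is no obstacle on a bounded window, where positive mixtures of logistic densities approximate every integrable intensity. Any further comparison must therefore concern \emph{size}. A deep network might produce exponentially many oscillations by composition~\cite{telgarsky}, while a spline pays for each one. Does the sign constraint prevent this?

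We show that the answer depends on the magnitude of the weights, through the iterated logarithm. Two mechanisms are responsible.

The first is \textbf{amplification}. Every neuron of an MNN moves in one direction as time passes, so a neuron that is used repeatedly must operate far out in a tail of the sigmoid. Its movement there forces an exponentially larger movement in a later neuron. Each repetition of this argument costs a factor $2N$ in the number of uses and one exponential in the weights.

The second is \textbf{masking}. A shifted exponential tail is a rescaled copy of itself, and the rescaling can be undone with non-negative weights. A neuron can therefore be reused in every period of an oscillation, at the price of a very large increasing offset. The offset can be removed, one digit of $t$ at a time, without subtracting one signal from another.

Our contributions, all for sigmoid or tanh MNNs on a bounded window after a fixed history, are the following.
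\begin{itemize}
\item We prove that, at fixed tolerance and for true intensities bounded away from zero and infinity, MAS matches every MNN with $(2N)^{\log^*B+O(1)}$ pieces. Depth, skip connections and biases are unrestricted.
\item We construct layered MNNs with $(\log m)^{O(1)}$ neurons that fit $m$ periods of a cosine intensity to fixed accuracy. Hence no polynomial simulation by MAS holds for unrestricted weights.
\item We match the two bounds up to a constant factor in the exponent. If the weights are limited to a tower of $h$ exponentials over $m$, fitting this intensity takes $m^{\Theta(1/h)}$ neurons, for large $m$ and all $h$ between an absolute constant and $\log m/\log\log m$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:limits} gives the simulation, Section~\ref{sec:method} the construction, and Section~\ref{sec:analysis} the resulting trade-offs. Proofs are in Appendix~\ref{app:proof}.

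\section{Related Work}\label{sec:related}

\subsection{CCIF Modeling and Monotone Splines}
FullyNN~\cite{omi} models the CCIF by a network with non-negative weights. MAS~\cite{wan} uses rational quadratic splines, which go back to Gregory and Delbourgo~\cite{gregory} and also appear in normalizing flows~\cite{durkan}. Bellomo et al.~\cite{bellomo} model the intensity by B-splines and compare with FullyNN empirically. We know of no published comparison of the sizes that deep sigmoid MNNs and splines require.

\subsection{Expressivity of Monotone Networks}
Universal approximation is known for several monotone architectures~\cite{sill,daniels,sartor}. Lower bounds are known for threshold~\cite{mikulincer}, ReLU~\cite{bakaev} and maxout~\cite{hertrich} units. The closest argument to ours is due to Mikulincer and Reichman~\cite{mikulincer}. They observe that a monotone threshold unit switches at most once along an ordered set of inputs, and deduce a linear lower bound for interpolation. They also remark that extending their high-dimensional separation to sigmoids appears to need new ideas. We start from their observation. The difficulty is that a sigmoid never finishes switching, and our construction shows that this changes the answer.

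\subsection{Depth and Weight Magnitude}
Without sign constraints, ReLU networks generate exponentially many oscillations with bounded weights~\cite{telgarsky}, and large weights can often be exchanged for depth~\cite{vardi}. Recent work studies size against parameter magnitude in unconstrained approximation~\cite{lishen} and weight bounds for sigmoid circuits on Boolean inputs~\cite{lireichman}. These results do not address non-negative weights.

Our construction borrows several ideas. Obtaining exponential and identity units as limits of sigmoids is standard; see~\cite{petersen} for such limits. Adding an increasing term to make a function monotone is used in~\cite{kitouni}. Replacing negated inputs by monotone substitutes recalls the pseudo-complements of Berkowitz~\cite{berkowitz}. Shrinking the offset after every operation is analogous to Gentry's bootstrapping~\cite{gentry}.

\section{Preliminaries}\label{sec:prelim}

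\subsection{CCIF and Excess Negative Log-Likelihood}
Fix a history and let $t\in[0,1]$ be the time since the last event. The true intensity is $\lambda^*$, and $\Lambda^*(t)=\int_0^t\lambda^*$. A model $\Lambda$ has intensity $\lambda=\Lambda'$ and CCIF $\Lambda(t)-\Lambda(0)$. For the next event, censored at $t=1$, its expected negative log-likelihood exceeds that of the truth by
\[
\E(\lambda^*,\lambda)=\int_0^1e^{-\Lambda^*(t)}\,\ell(\lambda^*(t),\lambda(t))\,dt,
\]
where $\ell(a,x)=a\log(a/x)-a+x$. Our test intensity is
\[
\lambda_m(t)=2+\cos(2\pi mt),\qquad m\in\mathbb N.
\]
It describes a cycle that repeats about $m$ times during a typical wait.

\subsection{Monotone Neural Networks}
Let $\sigma(z)=1/(1+e^{-z})$. An \emph{MNN with $N\ge1$ neurons} is a function $\Lambda=z_{N+1}$, where
\[
z_i(t)=c_i+w_{0i}t+\sum_{1\le j<i}w_{ji}\,\sigma(z_j(t))
\]
for $1\le i\le N+1$, and all weights $w_{ji}$ are non-negative. The biases $c_i$ are arbitrary and may encode the history. Every $z_i$ is non-decreasing. The \emph{depth} $D\in[1,N]$ bounds the number of neurons on a directed path of positive weights. An MNN is \emph{layered} if it is a multi-layer perceptron without skip connections, as in~\cite{wan}. Since $\tanh z=2\sigma(2z)-1$, passing between sigmoid and tanh changes the weights by a factor of at most $4$.

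We write $\exp_h$ for the $h$-fold iterate of $\exp$, with $\exp_0(x)=x$, and $\log^*B$ for the least $h\ge0$ with $B\le\exp_h(1)$. The letters $c,C$ denote positive absolute constants that may change between statements.

\subsection{Monotone Alternating Splines}
An \emph{MAS with $M\ge1$ pieces} is an increasing $C^1$ function made of $M$ rational quadratic pieces with free knots, followed by a linear or linear-plus-exponential tail~\cite{wan}. A piece with end values $y_0<y_1$, end derivatives $\delta_0,\delta_1>0$ and secant slope $s$ is
\[
y_0+(y_1-y_0)\frac{s\tau^2+\delta_0\tau(1-\tau)}{s+(\delta_0+\delta_1-2s)\tau(1-\tau)},
\]
where $\tau\in[0,1]$ is the rescaled time. For $2s=\delta_0+\delta_1$ its derivative is linear. Thus every positive, continuous, piecewise linear intensity with $M$ pieces belongs to an MAS with $M$ pieces.

\section{Limits of Monotone Neural Networks}\label{sec:limits}

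This section bounds how far a neuron can move while it influences the output, and converts that bound into a spline.

\subsection{Routes and Live Neurons}
A \emph{route} is a path $\pi=(i_1,\dots,i_r)$ of neurons that leads to the output $i_{r+1}=N+1$ along positive weights. Its \emph{gain} is
\[
a_\pi(t)=\prod_{q=1}^r w_{i_qi_{q+1}}\,\sigma'(z_{i_q}(t)).
\]
The chain rule gives
\begin{equation}\label{eq:routes}
\lambda(t)=w_{0,N+1}+\sum_\pi w_{0i_1}\,a_\pi(t).
\end{equation}
Let $0<\delta<1$. A route is \emph{$\delta$-live} at $t$ if all its non-empty suffixes, including itself, have gain at least $\delta$. A neuron is $\delta$-live if a $\delta$-live route starts from it. Put
\[
Z_i^\delta=\{z_i(t): t\in[0,1],\ i\text{ is $\delta$-live at }t\}.
\]
In the next two lemmas, assume that $\Lambda(1)-\Lambda(0)\le1$ and that the weights are at most $\exp_h(b)$, where $h\ge0$ is an integer and $b\ge1$. Set
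\[
x_\delta=\tfrac1D\log(8/\delta)+\log(3Db).
\]

\begin{lemma}\label{lem:amp}
Let $\pi$ start at $i$ and be $\delta$-live at $t$. Suppose that $z_i(t')$ lies between $0$ and $z_i(t)$, and that $|z_i(t)-z_i(t')|\ge4Dx$ with $x\ge x_\delta$. Then a later neuron $j$ of $\pi$ satisfies $|z_j(t)-z_j(t')|\ge4De^x$.
\end{lemma}

A live neuron has a range limited by the weights, so this amplification can be repeated only about $h$ times.

\begin{lemma}\label{lem:range}
The Lebesgue measure of $Z_i^\delta$ is at most $8Dx_\delta(2N)^{\min\{h,D\}}$.
\end{lemma}

\subsection{Simulation by Splines}

\begin{theorem}\label{thm:sim}
Let $\Lambda$ be an MNN with $N$ neurons, depth $D$ and weights at most $\exp_h(b)$, where $h\ge0$ is an integer and $b\ge1$. Suppose that $\Lambda(1)-\Lambda(0)\le V$ with $V\ge1$. For every $\eps\in(0,1)$ there is a step function $0\le s\le\lambda$ with $\int_0^1(\lambda-s)\le\eps V$ and at most
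\begin{equation}\label{eq:pieces}
C\,D\,(2N)^{1+\min\{h,D\}}\,\frac1\eps\log\frac{2Nb}{\eps}
\end{equation}
pieces.
\end{theorem}

\begin{corollary}\label{cor:mas}
Suppose that $0<v_0\le\lambda^*\le v_1$ and $\eps\in(0,1)$. For every MNN with $N$ neurons, depth $D$ and weights at most $\exp_h(b)$, there is an MAS with
\[
\E(\lambda^*,\lambda_{\rm MAS})\le\E(\lambda^*,\lambda_{\rm MNN})+\eps
\]
whose number of pieces is at most \eqref{eq:pieces} times a constant depending only on $v_0,v_1$.
\end{corollary}

For weights at most $B\ge1$ and fixed $\eps$, the choice $h=0$ gives $O(DN\log(2NB))$ pieces. The choice $b=1$ gives $(2N)^{\log^*B+O(1)}$. In particular, the number of pieces is polynomial in $N$ whenever $B$ is a tower of fixed height over $N$.

\begin{remark}
The proof of Theorem~\ref{thm:sim} works on any compact interval of the input, whether that input is $t$ or $\log t$. It also accommodates the softplus output of FullyNN, $\Lambda=\log(1+e^z)$ with $z$ an MNN. Times with $z<\log\eps$ contribute at most $\eps$ to $\int\lambda$. On the remaining interval $z$ increases by at most $2V+\log(1/\eps)$, so the theorem applies to $z'$. The monotone factor in $\lambda=\sigma(z)z'$ is within $\eps$ of a step function with $\lceil1/\eps\rceil$ pieces. The total error is $O(\eps V+\eps\log(1/\eps))$.
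\end{remark}

\section{Methodology of the Construction}\label{sec:method}

This section builds MNNs that use large weights as efficiently as Theorem~\ref{thm:sim} permits, up to a constant factor in the exponent.

We first work with an idealized circuit. A \emph{form} is a non-negative linear combination plus an arbitrary constant. A \emph{gate} applies one of the increasing maps $e^z$, $-e^{-z}$, $z$ to a form in $t$ and earlier gates. A \emph{signal} is $t$ or the output of a gate. At the end, each gate is replaced by one sigmoid neuron.

\subsection{Masking}
Signals are non-decreasing, but the difference of two signals need not be. We store a quantity $u$ as a pair of signals $X$ and $X+u$, and call $X$ the \emph{mask}. The circuit never forms the difference. It can still compute with $u$, because as $L\to\infty$,
\[
-L\exp\!\big(-X-e^{X+u}/L\big)=-Le^{-X}+e^u+o(1).
\]
The left side is a signal that stores $e^u$ under the new mask $-Le^{-X}$.

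An \emph{$A$-block} is a function computed from its inputs by two successive layers of gates and a final form. In each of its forms, the sum of the weights and the absolute value of the constant must be at most $A$. Define
\begin{align*}
H_L(x)&=x+L(e^x-e^{-x}),\\
\Gamma_A(x)&=A\,H_{L_2}\big(A\,H_{L_1}(Ax)\big),
\end{align*}
with $L_1=\exp_3(A)$ and $L_2=\exp_5(A)$.

\begin{lemma}\label{lem:mask}
Let $A$ exceed an absolute constant.

(i) $\Gamma_A$ is odd, is an $\exp_6(A)$-block, and has $\Gamma_A'\ge A^3$. On $[-A,A]$, both $|\Gamma_A|$ and $\Gamma_A'$ are at most $\exp_6(A)$.

(ii) Let $X,X+u_1,\dots,X+u_r$ be signals with $|X|,|u_i|\le A$ on a set $\Omega$, and let $f$ be an $A$-block with $g$ gates. Then $O(g)$ further gates give a signal within $1/A$ of $\Gamma_A(X)+f(u_1,\dots,u_r)$ on $\Omega$. Their weights and constants, and their arguments and values on $\Omega$, are at most $\exp_6(A)$ in absolute value.
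\end{lemma}

\subsection{Unmasking}
The Gumbel distribution function $G(z)=1-\exp(-e^z)$ is computed by two layers of gates. A \emph{digit map with $p$ terms} is a function
\[
\Phi(d,y)=\alpha d+\psi(y)+\gamma_0,\qquad
\psi(y)=\sum_{q=1}^p\alpha_qG(\beta y+\gamma_q),
\]
where $\beta>0$, $\alpha_q\ge0$ and $\alpha=\sum_q\alpha_q$. If $o_0<\dots<o_{n-1}$ are very far apart, then
\[
\gamma_0+\sum_{i=0}^{n-1}\psi(o_d+y-o_i)\approx\Phi(d,y).
\]
This replaces the large offset $o_d$ by the moderate offset $\alpha d$.

Our masks depend on the first $l$ base-$n$ digits of $t$, and this formula removes the last of them. The numbers $-o_i$ then depend on the first $l-1$ digits, so they must themselves be computed under a coarser mask. Shrinking that mask after each block keeps the cost at eight exponentials per digit.

\subsection{Small MNNs for a Periodic Intensity}

\begin{theorem}\label{thm:construct}
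Let $n\ge2$, $k\ge1$ and $1\le m\le n^k$ be integers, and let $\eps\in(0,1)$. There is a layered MNN with at most $(nk/\eps)^C$ neurons, and with weights and biases at most $\exp_{8k+C}(nk/\eps)$ in absolute value, such that
\[
\int_0^1|\lambda-\lambda_m|\le\eps\qquad\text{and}\qquad\E(\lambda_m,\lambda)\le\eps.
\]
\end{theorem}

With $n=2$ and fixed $\eps$, a network of size polynomial in $k$ reproduces $2^k$ oscillations of constant amplitude in its intensity.

\section{Trade-off Analysis}\label{sec:analysis}

We now combine the two theorems at the tolerance $\eps_0=10^{-4}$.

\begin{lemma}\label{lem:spline}
Every MAS with $\E(\lambda_m,\lambda)\le2\eps_0$ has at least $m/12$ pieces. An MAS with $O(m)$ pieces achieves $\E(\lambda_m,\lambda)\le\eps_0$.
\end{lemma}

\subsection{Pieces Needed to Match an MNN}
Consider all true intensities with values in $[1,3]$ and all MNNs with at most $N$ neurons and weights at most $B$. Let $M(N,B)$ be the least $M$ such that, in every such case, some MAS with at most $M$ pieces has excess loss at most that of the MNN plus $\eps_0$.

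\begin{theorem}\label{thm:law}
For all sufficiently large $N$ and all $B$ with $2\log^*N\le\log^*B\le N^c$,
\[
N^{c\log^*B}\le M(N,B)\le(2N)^{\log^*B+3}.
\]
\end{theorem}

\subsection{Neurons Needed to Match an MAS}
Let $N(m,h)$ be the least number of neurons in an MNN with weights at most $\exp_h(m)$ and $\E(\lambda_m,\lambda)\le\eps_0$.

\begin{theorem}\label{thm:trade}
For all sufficiently large $m$ and every integer $h\ge0$,
\[
N(m,h)\ge\frac12\Big(\frac{cm}{\log m}\Big)^{1/(h+2)}.
\]
If $C\le h\le\log m/\log\log m$, then also $N(m,h)\le m^{C/h}$, and so $N(m,h)=m^{\Theta(1/h)}$.
\end{theorem}

\begin{corollary}\label{cor:tower}
For every sufficiently large constant $a$, the least $h$ with $N(m,h)\le(\log m)^a$ is $\Theta(\log m/\log\log m)$ as $m\to\infty$.
\end{corollary}

The target here is a single cosine and the tolerance is constant. The tower is the cost of fitting that cosine with few neurons and non-negative weights.

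\section{Conclusion}
For sigmoid and tanh networks on a bounded window, the case for splines made in~\cite{wan} extends to a polynomial simulation whenever the weights are bounded by a tower of fixed height. It does not extend to unrestricted weights, where MNNs can be superpolynomially smaller. The iterated logarithm governs the transition.

These are approximation results for one history at a time. They do not bound the encoder that predicts the spline parameters, and they do not cover softplus hidden units. The constructed weights are far beyond floating-point range, so the construction is a limit on what can be proved and is not a practical model. The best constant in the exponent remains open.

\onecolumn
\appendices

\section{Notations}
\begin{center}
\begin{tabular}{ll|ll}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$N,D$ & number of neurons, depth & $M$ & number of spline pieces\\
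$\E$ & excess negative log-likelihood & $\lambda_m$ & $2+\cos(2\pi mt)$\\
$a_\pi$ & gain of a route & $Z_i^\delta$ & values of $z_i$ at $\delta$-live times\\
$d_1,\dots,d_k$ & base-$n$ digits of $t$ & $\Omega$ & times at which digits are read\\
$X_l$ & mask of level $l$ & $x_l$ & ideal value of $X_l$\\
$Q_l,A_l$ & precision and range at level $l$ & $\Gamma_l(X_l)$ & mask after one block\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof}\label{app:proof}

We use the elementary bounds
\begin{equation}\label{eq:elem}
|(\log\sigma')'|\le1,\qquad \tfrac14e^{-|z|}\le\sigma'(z)\le e^{-|z|},\qquad G(z)\le e^z,\qquad 1-G(z)\le e^{-z},
\end{equation}
together with $0<G'\le G'(0)=1/e$ and $|G''|\le1$.

\subsection{Proof of Lemma~\ref{lem:amp}}
\begin{proof}
Write $\pi=(i_1,\dots,i_r)$, $\Delta_q=|z_{i_q}(t)-z_{i_q}(t')|$ and $g_q=w_{i_qi_{q+1}}\sigma'(z_{i_q}(t))$. All neurons move in the same direction between $t'$ and $t$, and all weights are non-negative. Hence
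\[
\Delta_{q+1}\ge w_{i_qi_{q+1}}\,|\sigma(z_{i_q}(t))-\sigma(z_{i_q}(t'))|.
\]
The first bound in \eqref{eq:elem} gives $\Delta_{q+1}\ge g_q(1-e^{-\Delta_q})\ge g_q\Delta_q/(1+\Delta_q)$. For $q=1$, the value $z_i(t')$ lies between $0$ and $z_i(t)$, so the second bound gives
\[
\Delta_2\ge g_1(e^{\Delta_1}-1)/4\ge g_1e^{4Dx}/8.
\]
Combining these inequalities,
\[
1\ge\Delta_{r+1}\ge\frac{a_\pi(t)\,e^{4Dx}}{8\prod_{q=2}^r(1+\Delta_q)}\ge\frac{e^{3Dx}}{\prod_{q=2}^r(1+\Delta_q)},
\]
because $a_\pi(t)\ge\delta$ and $Dx\ge\log(8/\delta)$. The product is therefore non-empty, and one of its factors is at least $e^{3x}$. Since $e^x\ge3D$, we have $e^{3x}\ge9D^2e^x\ge1+4De^x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:range}}
\begin{proof}
Consider the neurons $i$ whose routes all have at most $r$ neurons. Let $K(r,x)$ be the largest size of a subset of one of their sets $Z_i^\delta$ with gaps at least $4Dx$, or $1$ if that is larger. Thus $K(0,x)=1$. We claim that
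\begin{equation}\label{eq:rec}
K(r,x)\le2N\,K(r-1,e^x)\qquad(r\ge1,\ x\ge x_\delta).
\end{equation}

Take such a subset, and let $t_1<\dots<t_p$ be live times at which its non-negative elements are attained. For $2\le q\le p$, apply Lemma~\ref{lem:amp} with $t=t_q$ and $t'=t_{q-1}$. It gives a neuron $j_q\ne i$ that is $\delta$-live at $t_q$ and increases by at least $4De^x$ on $[t_{q-1},t_q]$. All routes from $j_q$ have at most $r-1$ neurons. If $q<q'$ and $j_q=j_{q'}=j$, monotonicity gives
\[
z_j(t_{q'})-z_j(t_q)\ge z_j(t_{q'})-z_j(t_{q'-1})\ge4De^x.
\]
Each $j$ therefore occurs at most $K(r-1,e^x)$ times, so $p\le1+(N-1)K(r-1,e^x)\le NK(r-1,e^x)$. The negative elements are counted in the same way, with $t=t_q$ and $t'=t_{q+1}$. This proves \eqref{eq:rec}.

Iterating $D$ times gives $K(D,x_\delta)\le(2N)^D$. If $h<D$, iterate $h$ times instead, and put $B=\exp_h(b)$. A $\delta$-live neuron satisfies $\delta\le B^De^{-|z_i|}$, so $Z_i^\delta$ has diameter at most $2D\log B+2\log(1/\delta)$. This is less than $4D\exp_h(x_\delta)$, because $\exp_h(x_\delta)\ge x_\delta$ and $\exp_h(x_\delta)\ge\exp_h(\log b)=\log B$. Hence $K(D-h,\exp_h(x_\delta))=1$.

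In both cases $K(D,x_\delta)\le(2N)^{\min\{h,D\}}$. The intervals of radius $4Dx_\delta$ about a largest separated subset cover $Z_i^\delta$, which gives the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}
\begin{proof}
Dividing the output weights by $V$, we may assume $V=1$. Since $z_i$ is $C^1$ and non-decreasing, a change of variables gives
\begin{equation}\label{eq:cov}
\int_0^1z_i'(t)\,\mathbf 1\{i\text{ is $\delta$-live at }t\}\,dt=|Z_i^\delta|.
\end{equation}

\textbf{Routes that are not live.} Let $\lambda^{\rm d}(t)$ be the part of \eqref{eq:routes} due to routes that are not $\delta$-live at $t$. For each such route choose a suffix $\pi'$ of least gain. This gain lies in $[2^{-q}\delta,2^{1-q}\delta)$ for some integer $q\ge1$, and by minimality $\pi'$ is $2^{-q}\delta$-live.

If $\pi'$ starts at $i$, the terms of \eqref{eq:routes} whose routes end in $\pi'$ sum to $z_i'a_{\pi'}$. There are at most $(2N)^D$ choices of $\pi'$. By \eqref{eq:cov} and Lemma~\ref{lem:range},
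\[
\int_0^1\lambda^{\rm d}\le(2N)^D\sum_{q\ge1}2^{1-q}\delta\cdot8(Dx_\delta+q\log2)(2N)^D\le32(2N)^{2D}\,\delta\,Dx_\delta.
\]
Take $\delta=(\eps/(2Nb))^{C_1D}$ with $C_1$ a large absolute constant. Then $x_\delta=O(\log(2Nb/\eps))$ and $\int_0^1\lambda^{\rm d}\le\eps/2$.

\textbf{Live routes.} Define
\[
W(t)=\sum_{i=1}^N\int_0^tz_i'(u)\,\mathbf 1\{i\text{ is $(\delta/3)$-live at }u\}\,du.
\]
Cut $[0,1]$ into at most $1+2W(1)/\eps$ intervals on each of which $W$ increases by at most $\eps/2$. By \eqref{eq:cov} and Lemma~\ref{lem:range}, their number is bounded by \eqref{eq:pieces}.

Let $I$ be one of these intervals, and suppose that $\pi$ is $\delta$-live at some $t_0\in I$. Let $I'$ be the largest subinterval containing $t_0$ on which $\pi$ is $(\delta/3)$-live. It is closed in $I$. On $I'$ all neurons of $\pi$ are $(\delta/3)$-live. By \eqref{eq:elem}, the logarithm of the gain of each suffix therefore varies by at most $\eps/2$ on $I'$. These gains stay at least $\delta e^{-1/2}>\delta/3$, so $I'$ is also open in $I$. Thus $I'=I$, and $a_\pi$ varies by a factor of at most $e^{\eps/2}$ on $I$.

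Let $\lambda_I$ be the sum of $w_{0,N+1}$ and the terms of \eqref{eq:routes} whose routes are $\delta$-live somewhere in $I$. Put $s=\min_I\lambda_I$ on $I$. Then
\[
0\le\lambda-s=(\lambda-\lambda_I)+(\lambda_I-s)\le\lambda^{\rm d}+\tfrac\eps2\lambda.
\]
Integrating over $[0,1]$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mas}}
\begin{proof}
We have $\ell(a,x)\ge\max\{0,x/2-a\}$, so $\E(\lambda^*,\lambda)\ge e^{-v_1}(\frac12\int_0^1\lambda-v_1)$. Hence there is $V=V(v_0,v_1)\ge1$ such that the constant intensity $v_0$ does better than any $\lambda$ with $\int_0^1\lambda>V$. In that case one piece suffices.

Otherwise apply Theorem~\ref{thm:sim} with accuracy $\eps v_0/(2v_1V)$, and clip both $\lambda$ and $s$ to $[v_0,v_1]$. Clipping increases neither their $L^1$ distance nor $\ell(\lambda^*,\cdot)$. On $[v_0,v_1]$ the latter function is $(v_1/v_0)$-Lipschitz. The clipped step function therefore has excess loss at most $\E(\lambda^*,\lambda)+\eps/2$. Replace its jumps by linear ramps short enough to cost at most a further $\eps/2$. The result is an MAS intensity with at most twice as many pieces.
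\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}
\begin{proof}
(i) The function $H_L$ is odd, has derivative at least $1$, and is a form in three gates. For $|x|\le A$ we have $|AH_{L_1}(Ax)|\le A(A^2+L_1e^{A^2})\le L_1^2$. Since $L_2=\exp(e^{L_1})$, both $|\Gamma_A(x)|$ and
\[
\Gamma_A'(x)\le A^3(1+2L_1e^{A^2})(1+2L_2e^{L_1^2})
\]
are at most $L_2^2\le\exp_6(A)$. The same bound holds for the sums of the weights.

(ii) Suppose that $S$ and the $S+u_i$ are signals and that $\sum_iw_i\le A$. Then
\[
\sum_iw_i(S+u_i)+\Big(A-\sum_iw_i\Big)S+\gamma=AS+\Big(\sum_iw_iu_i+\gamma\Big)
\]
is a form. So each form of the block can be evaluated exactly, with the mask changing from $S$ to $AS$.

Next suppose that $S$ and $S+z$ are signals with $|S|,|z|\le T$. The left sides below are computed by $O(1)$ gates:
\begin{align*}
(S+z)+Le^S+L(-e^{-S})&=H_L(S)+z,\\
S+Le^S+L\big(-e^{-(S+e^{S+z}/L)}\big)&=H_L(S)+e^z+\eta_1,\\
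S+L(-e^{-S})+Le^{S+(-e^{-(S+z)})/L}&=H_L(S)-e^{-z}+\eta_2.
\end{align*}
Here $|\eta_1|,|\eta_2|\le e^{3T}/L$, because $|1-e^{-x}-x|\le x^2/2$ for $x\ge0$. So each gate of the block can be evaluated, with the mask changing from $S$ to $H_L(S)$. The new masks are themselves signals.

Use $L=L_1$ in the first layer and $L=L_2$ in the second. The final mask is $\Gamma_A(X)$. In the first layer we may take $T=2A^2$. In the second, the unmasked arguments are at most $e^{3A^2}$ in absolute value, and we may take $T=L_1^2$. The total error is at most
\[
A^2\exp(e^{3A^2})\,\frac{e^{6A^2}}{L_1}+A\,\frac{e^{3L_1^2}}{L_2}\le\frac1A .
\]
All quantities that occur are at most $L_2^2$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:construct}}
\begin{proof}
We first treat $m=n^k$ and $\eps\le1/4$, and obtain errors $O(\eps)$.

\textbf{Step 1: Parameters.} Put $P=nk/\eps$ and, with a large absolute integer $C_0$,
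\[
Q_k=\exp_{C_0}(P),\qquad Q_{l-1}=\exp_8(Q_l),\qquad A_l=e^{Q_l},\qquad\Gamma_l=\Gamma_{A_l}.
\]
The number of gates will not depend on $C_0$. The estimates below use two facts about these parameters. First, $Q_l\ge\exp_2(P^{C})$ for any prescribed absolute $C$ once $C_0$ is large. Second, by Lemma~\ref{lem:mask}(i),
\begin{equation}\label{eq:gamma}
|\Gamma_l|,\ \Gamma_l'\le\exp_7(Q_l)=\log Q_{l-1}\quad\text{on }[-A_l,A_l]\qquad(l\ge1).
\end{equation}

Let $\Omega=\{t\in[0,1]:\operatorname{dist}(n^kt,\mathbb Z)\ge\eps\}\cup\{0,1\}$. For $t\in\Omega$ write
\[
n^kt=\sum_{j=1}^kn^{k-j}d_j+\xi,\qquad d_j\in\{0,\dots,n-1\},\quad\xi\in[0,1].
\]
At $t=1$ all digits equal $n-1$ and $\xi=1$. Until Step~6, all estimates on signals are uniform on $\Omega$.

\textbf{Step 2: Nearly linear digit maps.} For $J>0$ let
\[
\phi_J(y)=J\big(G(ey/J)-G(0)\big),\qquad\Phi_J(d,y)=Jd+\phi_J(y).
\]
This is a digit map with one term. The function $\phi_J$ is $1$-Lipschitz, $\phi_J(0)=0$, and $|\phi_J(y)-y|\le4y^2/J$. For $1\le j\le l+1$ put $J_{l,j}=Q_l^{4^{l+1-j}}$, and define
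\[
R_l(d_1,\dots,d_l;y)=\Phi_{J_{l,1}}\big(d_1,\Phi_{J_{l,2}}(d_2,\cdots\Phi_{J_{l,l}}(d_l,y)\cdots)\big),\qquad x_l(d_1,\dots,d_l)=R_l(d_1,\dots,d_l;0).
\]
Let $|y|\le2Q_l$. By induction from $j=l$ downwards, the second argument of $\Phi_{J_{l,j}}$ is at most $nJ_{l,j+1}$ in absolute value. All intermediate values are thus at most $nJ_{l,1}\le A_l/4$. Since $J_{l,j}=J_{l,j+1}^4$, each map deviates from linearity by $O(n^2/Q_l^2)$. Therefore
\begin{equation}\label{eq:lin}
\Big|R_l(d_1,\dots,d_l;y)-y-\sum_{j\le l}J_{l,j}d_j\Big|\le\frac1{10Q_l}\qquad(|y|\le2Q_l).
\end{equation}
The same holds if one coefficient $J_{l,j}$ is replaced by $J_{l,j}-1$, both in $R_l$ and in the sum. By \eqref{eq:lin}, raising $d_l$ by one raises $x_l$ by at least $1$.

\textbf{Step 3: Levels and descent.} Put $X_0=0$. For $l=1,\dots,k$ we will construct the following signals, each once, and reuse them wherever needed:
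\begin{itemize}
\item[(a)] a signal $X_l$ within $1/Q_{l-1}$ of $x_l(d_1,\dots,d_l)$, so that $|X_l|\le A_l$;
\item[(b)] for $0\le i<n$, a signal $X_{l-1}+u_{l,i}$ with $u_{l,i}$ within $Q_{l-1}^{-1/2}$ of $-\Gamma_l(x_l(d_1,\dots,d_{l-1},i))$;
\item[(c)] for $1\le j\le l$, a signal within $1/Q_l$ of $X_l-d_j$.
\end{itemize}
We first show that (a) and (b), at all levels up to $l$, provide two operations.

\emph{Descent.} Let $l\ge1$, and let $\Phi$ be a digit map with $p$ terms and with $\alpha,\beta,1/\beta,|\gamma_0|,\dots,|\gamma_p|\le A_l$. Given a signal $\Gamma_l(X_l)+y$ with $|y|\le A_l$, we claim that $O(np)$ gates give a signal
\begin{equation}\label{eq:descent}
\Gamma_{l-1}(X_{l-1})+y'\qquad\text{with}\qquad|y'-\Phi(d_l,y)|\le1/A_l.
\end{equation}
Call the given signal $u$. Then $X_{l-1}+u$ is a signal too. Apply Lemma~\ref{lem:mask}(ii), with mask $X_{l-1}$, to the $A_{l-1}$-block
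\[
\gamma_0+\sum_{i=0}^{n-1}\psi(u+u_{l,i}).
\]
Its inputs are bounded by $A_{l-1}$ because of \eqref{eq:gamma}. By (a), (b) and \eqref{eq:gamma}, the sum $u+u_{l,i}$ is within $2Q_{l-1}^{-1/2}$ of
\[
y+\Gamma_l(x_l(d_1,\dots,d_{l-1},d_l))-\Gamma_l(x_l(d_1,\dots,d_{l-1},i)).
\]
The difference of the last two terms is $0$ for $i=d_l$, at least $A_l^3$ for $i<d_l$, and at most $-A_l^3$ for $i>d_l$. In the latter two cases the arguments of $G$ exceed $A_l$ in absolute value. By \eqref{eq:elem}, $\psi(u+u_{l,i})$ is then within $A_le^{-A_l}$ of $\alpha$ or $0$, respectively. Since $\psi$ is $A_l^2$-Lipschitz, the total error is at most
\[
nA_le^{-A_l}+2A_l^2Q_{l-1}^{-1/2}+1/A_{l-1}\le1/A_l.
\]
This proves \eqref{eq:descent}. The bounds $A_j$ grow as $j$ decreases, so descents can be chained. After $l$ of them the mask is $\Gamma_0(0)=0$.

\emph{Evaluation with a fixed mask.} Let the $X_l+u_i$ be signals with $|u_i|\le A_l$. Let $f$ be an $A_l$-block with $g$ gates and $|f(u_1,\dots,u_r)|\le Q_l$. We claim that
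\begin{equation}\label{eq:op}
O(g+nk)\text{ gates give a signal within }1/Q_l\text{ of }X_l+f(u_1,\dots,u_r).
\end{equation}
Lemma~\ref{lem:mask}(ii) gives a signal $\Gamma_l(X_l)+y$ with $|y-f|\le1/A_l$. If $l=0$ we are done. Otherwise descend with $\Phi_{J_{l,l}},\dots,\Phi_{J_{l,1}}$. These maps are $1$-Lipschitz in $y$, so the result is within $k/A_l$ of $R_l(d_1,\dots,d_l;y)$. By \eqref{eq:lin} at $y$ and at $0$, and by (a), this is within $1/(5Q_l)+1/Q_{l-1}$ of $X_l+y$. The errors sum to less than $1/Q_l$.

\textbf{Step 4: Building the levels.} Suppose that all levels below $l$ are complete.

(a) The quantity $\zeta=n^lt+\sum_{j<l}n^{l-j}(-d_j)$ lies in $[d_l,d_l+1]$, at distance at least $\eps n^{-k}$ from each of $1,\dots,n-1$. Apply Lemma~\ref{lem:mask}(ii), with mask $X_{l-1}$, to the $A_{l-1}$-block
\[
J_{l,l}\sum_{i=1}^{n-1}G\big(Q_{l-1}(\zeta-i)\big).
\]
Its inputs $t$ and $-d_j$ are supplied by the signal $X_{l-1}+t$ and by (c) at level $l-1$. Their errors change $\zeta$ by at most $kn^k/Q_{l-1}\le\eps n^{-k}/2$. By \eqref{eq:elem}, the value of the block is within
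\[
nJ_{l,l}\exp(-\eps n^{-k}Q_{l-1}/2)\le1/(2Q_{l-1})
\]
of $J_{l,l}d_l=\Phi_{J_{l,l}}(d_l,0)$. Now descend from level $l-1$ with the maps $\Phi_{J_{l,l-1}},\dots,\Phi_{J_{l,1}}$. The evaluation and the descents add an error of at most $k/A_{l-1}$. The resulting signal $X_l$ satisfies (a). Its range is set by level $l$, while its precision is set by the much larger parameters of level $l-1$.

(b) Fix $i$ and define
\[
v_{l-1}=-J_{l,l}\,i,\qquad v_{j-1}=J_{l,j}(-d_j)-\phi_{J_{l,j}}(-v_j)\quad(j=l-1,\dots,1).
\]
Then $v_0=-x_l(d_1,\dots,d_{l-1},i)$ and $|v_j|\le A_l/4$. Since $\Gamma_l$ is odd, $\Gamma_l(v_0)$ is the quantity required in (b).

The identity $-G(-z)=\exp(-e^{-z})-1$ shows that each step is an $A_{l-1}$-block of $O(1)$ gates in the inputs $-d_j$ and $v_j$. The function $\Gamma_l$ is such a block as well. Start from the signal $X_{l-1}+v_{l-1}$, in which $v_{l-1}$ is a constant, and apply \eqref{eq:op} at level $l-1$ to these blocks in turn.

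Each step is $1$-Lipschitz in $v_j$ and adds an error of at most $(J_{l,1}+1)/Q_{l-1}\le A_l/Q_{l-1}$. By \eqref{eq:gamma}, the value after applying $\Gamma_l$ is at most $\log Q_{l-1}$ in absolute value, and its error is at most
\[
(kA_l\log Q_{l-1}+1)/Q_{l-1}\le Q_{l-1}^{-1/2}.
\]

(c) Descent from level $l$ is now available. Start from the signal $\Gamma_l(X_l)$, for which $y=0$. Descend with $\Phi_{J_{l,l}},\dots,\Phi_{J_{l,1}}$, but with $J_{l,j}$ replaced by $J_{l,j}-1$. By \eqref{eq:lin} and (a), the result is within $k/A_l+1/(5Q_l)+1/Q_{l-1}\le1/Q_l$ of $X_l-d_j$.

Each level uses $O(n^2k^2)$ gates.

\textbf{Step 5: The output signal.} Put $\beta=\lceil k/\eps\rceil$ and $p=\beta^2$. Let $\rho$ be a probability density on $[0,1]$ whose extension by zero has total variation at most $8$. Define
\[
\psi_\rho(y)=\sum_{q=1}^p\alpha_q\,G\big(\beta(y-q/p)\big),\qquad\alpha_q=\int_{(q-1)/p}^{q/p}\rho.
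\]
The kernel $\kappa(y)=\beta G'(\beta y)$ has first absolute moment $O(1/\beta)$ and total variation at most $\beta$. Hence $\|\rho*\kappa-\rho\|_1=O(1/\beta)$ and $\|\psi_\rho'-\rho*\kappa\|_1\le\beta/p$. It follows that $\|\psi_\rho'-\rho\|_1=O(\eps/k)$.

Let $\psi$ and $F_0$ be these mixtures for $\rho(y)=1$ and $\rho(y)=1+\cos(2\pi y)$, respectively. Define the digit map $\Phi(d,y)=(d+\psi(y))/n$ and the functions
\[
F_{j+1}(t)=\Phi\big(\lfloor nt\rfloor,F_j(\{nt\})\big)\quad(0\le t<1),\qquad F_{j+1}(1)=\Phi(n-1,F_j(1)),
\]
where $\{\cdot\}$ is the fractional part. Each $F_j$ is non-decreasing and piecewise $C^1$, with values in $[0,1]$. Away from the jumps,
\[
F_{j+1}'(t)=\psi'(F_j(\{nt\}))\,F_j'(\{nt\}).
\]
Let $e_j=\int_0^1|F_j'(t)-1-\cos(2\pi n^jt)|\,dt$, where $F_j'$ is the pointwise derivative. The map $t\mapsto\{nt\}$ preserves Lebesgue measure and $F_j$ is monotone, so
\[
e_{j+1}\le e_j+\int_0^1|\psi'(F_j)-1|\,F_j'\le e_j+\int_0^1|\psi'-1|.
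\]
Thus $e_k=O(\eps)$.

On $\Omega$ we have $F_k(t)=\Phi(d_1,\cdots\Phi(d_k,F_0(\xi))\cdots)$, with $\xi=n^kt+\sum_jn^{k-j}(-d_j)$. Evaluate the $A_k$-block $F_0(\xi)$ by Lemma~\ref{lem:mask}(ii), using the mask $X_k$, the signal $X_k+t$ and (c). Then descend $k$ times with $\Phi$. Both $F_0$ and $\Phi(d,\cdot)$ are $\beta$-Lipschitz, so the resulting signal is within
\[
O(k\beta^{k+1}n^k/Q_k)\le Q_k^{-1/2}
\]
of $F_k$ on $\Omega$. The whole circuit has $g=O(n^2k^3/\eps^2)$ gates.

\textbf{Step 6: Conversion to a layered MNN.} All weights and constants are at most $U=\exp_7(Q_0)$ in absolute value, and so are all gate arguments and values on $\Omega$. The arguments and values are monotone in $t$, and $0,1\in\Omega$. The bound therefore holds on all of $[0,1]$.

Insert identity gates to arrange the circuit in $g$ layers of width at most $g+1$. With $L=\exp_2(U)$, make the replacements
\[
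e^z\ \to\ L\sigma(z-\log L),\qquad -e^{-z}\ \to\ L\big(\sigma(z+\log L)-1\big),\qquad z\ \to\ 4L\big(\sigma(z/L)-\tfrac12\big).
\]
For $|z|\le U+1$, each has error at most $e^{2U+2}/L$, and each layer amplifies earlier errors by at most $(g+1)Ue^{U+1}\le e^{3U}$. By induction over the layers, the arguments stay in this range and the output error is at most $e^{3U(g+2)}/L\le Q_k^{-1/2}$.

Absorbing the outer affine maps into the next layer gives a layered MNN $\widetilde\Lambda$. It has $P^{O(1)}$ neurons and parameters at most $\exp_3(U)=\exp_{8k+10+C_0}(P)$ in absolute value, and
\begin{equation}\label{eq:sup}
|\widetilde\Lambda-F_k|\le\eta:=2Q_k^{-1/2}\quad\text{on }\Omega.
\end{equation}

\textbf{Step 7: From the CCIF to the intensity.} Write $\widetilde\lambda=\widetilde\Lambda'$ and $f(t)=1+\cos(2\pi n^kt)$. By \eqref{eq:sup}, $\int_0^1\widetilde\lambda\le1+2\eta\le2$.

Apply Theorem~\ref{thm:sim} with $b=1$ and $h$ as large as the weights require. Since $\min\{h,D\}\le N$, it gives a step function $s$ with $\|\widetilde\lambda-s\|_1\le2\eps$ and $\exp(P^{O(1)})$ pieces. This count does not depend on $C_0$.

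Cut $\Omega\setminus\{0,1\}$ into $M'\le\exp(P^{O(1)})$ intervals $I$ of length at most $\eps n^{-k}$ on which $s$ is constant. On each of them $F_k$ is $C^1$ and $f$ varies by at most $2\pi\eps$. Using \eqref{eq:sup} at the endpoints of $I$,
\[
\int_I|s-f|\le\Big|\int_I(s-f)\Big|+2\pi\eps|I|
\le\int_I|s-\widetilde\lambda|+2\eta+\int_I|F_k'-f|+2\pi\eps|I|.
\]
For large $C_0$ we have $\eta M'\le\eps$. Summing over $I$ gives $\int_\Omega|\widetilde\lambda-f|=O(\eps)$.

The complement of $\Omega$ has measure $2\eps$, so $f$ has integral at most $4\eps$ there. Since $\int_0^1f=1$, the integral of $\widetilde\lambda$ there is at most $1+2\eta-\int_\Omega\widetilde\lambda=O(\eps)$. Hence $\|\widetilde\lambda-f\|_1=O(\eps)$.

Finally, add to $\widetilde\Lambda$ a parallel chain of $g$ neurons $z\mapsto4L(\sigma(z/L)-\frac12)$ applied to $t$. Each maps $[0,1]$ into itself with derivative in $[1-L^{-2},1]$, so the chain has derivative in $[1-\eps,1]$. The sum is a layered MNN with $\lambda\ge1/2$ and $\|\lambda-\lambda_{n^k}\|_1=O(\eps)$. For $a\in[1,3]$ and $x\ge1/2$ we have $|\partial_x\ell(a,x)|\le5$ and $\ell(a,a)=0$. The excess loss is therefore at most five times the $L^1$ error.

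\textbf{Step 8: General $m$ and $\eps$.} Decrease $k$ if necessary so that $\theta=m/n^k\in[1/n,1]$. Run the construction with accuracy $c\eps/n$, and replace $\Lambda(t)$ by $\Lambda(\theta t)/\theta$. The new intensity is at least $1/2$, and its $L^1$ distance from $\lambda_m$ is at most $n$ times the previous error. For small $c$ both conclusions follow. The changes in size and weights are absorbed by $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spline}}
\begin{proof}
On a rational quadratic piece, $\lambda-2$ is a polynomial of degree at most $4$ divided by a positive function. On the tail, $\lambda$ is monotone. The knots and the sign changes of $\lambda-2$ therefore account for at most $5M+1\le6M$ points.

If $M<m/12$, then on more than half of the $m$ periods either $\lambda\ge2$ throughout or $\lambda\le2$ throughout. In each period, $\lambda_m\le3/2$ on one third and $\lambda_m\ge5/2$ on another third. Since $\ell(a,x)\ge(\sqrt a-\sqrt x)^2$, we get $\ell(\lambda_m,\lambda)\ge(\sqrt{5/2}-\sqrt2)^2>1/40$ on a set of measure at least $1/6$. Thus
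\[
\E(\lambda_m,\lambda)\ge e^{-3}/240>2\eps_0.
\]
For the second claim, interpolate $\lambda_m$ linearly on a uniform grid with a sufficiently large constant number of points per period.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
\begin{proof}
Put $h=\log^*B$. Corollary~\ref{cor:mas}, with $b=1$ and $D\le N$, gives $M(N,B)=O((2N)^{h+2}\log(2N))$. This proves the upper bound for large $N$.

For the lower bound, let $C$ be the constant of Theorem~\ref{thm:construct} and take $c\le1/(3C)$. Apply that theorem with
\[
n=\lfloor N^{1/(3C)}\rfloor,\qquad k=\lfloor h/20\rfloor,\qquad m=n^k,\qquad\eps=\eps_0.
\]
Since $h\le N^c$, the network has at most $N$ neurons when $N$ is large. Its weights are at most
\[
\exp_{8k+C}(N)\le\exp_{8k+C+\log^*N}(1)\le\exp_{h-1}(1)<B,
\]
because $8k+\log^*N\le0.9h$ and $h\ge2\log^*N$ is large. Its excess loss for $\lambda_m$ is at most $\eps_0$. By Lemma~\ref{lem:spline}, an MAS that matches it within $\eps_0$ has at least $n^k/12$ pieces. This is at least $N^{ch}$ for small $c$.
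\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade} and Corollary~\ref{cor:tower}}
\begin{proof}
For the lower bound we may assume $N\le m$. Corollary~\ref{cor:mas}, with $b=m$ and $\eps=\eps_0$, turns an admissible MNN into an MAS with excess loss at most $2\eps_0$. Lemma~\ref{lem:spline} then gives
\[
m/12\le C(2N)^{h+2}\log m,
\]
which is the stated inequality.

For the upper bound, apply Theorem~\ref{thm:construct} with $k=\lfloor h/9\rfloor$, $n=\lceil m^{1/k}\rceil$ and $\eps=\eps_0$. In the stated range,
\[
k\le\log m\le m^{1/h}\le n.
\]
The size is therefore $n^{O(1)}=m^{O(1/h)}$. When $h$ exceeds an absolute constant and $m$ is large, we have $nk/\eps_0\le m$, and the height of the tower in Theorem~\ref{thm:construct} is at most $h$. The weights are then at most $\exp_h(m)$. Since $m^{1/h}\ge\log m\to\infty$, the lower bound is $m^{\Omega(1/h)}$ in the same range.

For the corollary, $N(m,h)\le(\log m)^a$ and the lower bound imply
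\[
(h+2)(\log2+a\log\log m)\ge\log(cm/\log m).
\]
Conversely, $h=\lfloor\log m/\log\log m\rfloor$ gives $N(m,h)\le m^{C/h}\le(\log m)^{2C}$.
\end{proof}

\end{document}
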